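\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{cite,titlesec,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cl}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{^\top}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\titleformat{\subsection}[runin]{\em}{\thesubsection.}{.5em}{}

\begin{document}

\title{Signed Wavelet Features Beat the Monte Carlo Rate\\ for Diffusion Kernels on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: A node embedding approximates a graph kernel by a Gram matrix, and its cost is its number of nonzero entries. Random wavelet features are dense and of low rank, while random walk features are sparse and typically nonnegative. We ask how far these constructions are from the sparsest embedding with spectral-norm error $\eps$.

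On every connected weighted graph with $N$ nodes and $E$ edges, we show that a diffusion kernel of any bandwidth, or any mixture of such kernels, has an embedding with $E/\eps$ nonzeros, up to a factor polylogarithmic in $N$, $1/\eps$ and the ratio of edge weights. For bounded degree, the cost per node is thus essentially the square root of the Monte Carlo cost. Signs are necessary for this gain: on some weighted $3$-regular graphs, any sum of a nonnegative factorization and a dense low-rank term of bounded norm costs $\Omega(\eps^{-2})$ per node. On others, whose kernel has at most $K$ eigenvalues above $\eps$, every embedding costs $\min(K,1/\eps)$ per node up to a logarithm. Our results concern the size of embeddings, not the time needed to build them.

\section{Introduction}

A kernel machine on a graph with $N$ nodes compares nodes through a positive semi-definite matrix $\Gamma=h(L)$, a function of the graph Laplacian \cite{smola}. This matrix is usually dense even when the graph is sparse. In the spirit of random features \cite{rahimi}, one therefore looks for a \emph{node embedding}: a real matrix $\Phi$, with one column per node and any number of rows, such that
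\begin{equation}\label{eq:goal}
\|\Gamma-\Phi\T\Phi\|\le\eps
\end{equation}
in spectral norm. Storing $\Phi$ and computing $\Phi\T(\Phi x)$ both have a cost proportional to $\nnz(\Phi)$, the number of nonzero entries.

Two constructions stand out. Graph random features \cite{chor,reid} sample random walks, and converge at the Monte Carlo rate of $\eps^{-2}$ walks per node. The random wavelet features of de Bassompierre, Delvenne and Jacques \cite{source} aim at the best rank-$K$ approximation of $\Gamma$, and store about $K$ numbers per node. The experiments of \cite{source} show the two methods to be complementary: walks suit spatially localized kernels, and wavelets suit spectrally localized ones. One may then hope that the better of the two, or their sum, is always close to the best embedding.

We show that this hope fails by a quadratic factor. Suppose that $\Gamma=T\T T$ and that $\Phi=T+\Delta$ is a sampled version of $T$. Then
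\begin{equation}\label{eq:idea}
\Phi\T\Phi-\Gamma=T\T\Delta+\Delta\T T+\Delta\T\Delta .
\end{equation}
With $s$ samples per node, $\|\Delta\|$ is of order $s^{-1/2}$, and so are the first two terms. We build a redundant $T$ that can be sampled with $T\T\Delta=0$ exactly. Only the last term remains, and it is of order $1/s$.

\smallskip
\noindent\emph{Contributions:} Theorem~\ref{thm:upper} achieves \eqref{eq:goal} with $E/\eps$ nonzeros for every mixture of diffusion kernels on a connected graph with $E$ edges. The bound does not depend on the bandwidth, and hides a factor polylogarithmic in $N$, $1/\eps$ and the weight ratio. Theorem~\ref{thm:sign} gives graphs on which nonnegative features, even with a dense low-rank correction of bounded norm, cost $\Omega(\eps^{-2})$ per node. Theorem~\ref{thm:rank} shows that no embedding improves on $\min(K,1/\eps)$ per node by more than a logarithm in the worst case. Both lower bounds use diffusion kernels on weighted $3$-regular graphs whose size, weight ratio and diffusion time are polynomial in $1/\eps$. On this class, the $NK$ memory of \cite{source} is therefore nearly optimal for $K\le1/\eps$, and can be improved by a factor of about $K\eps$ for larger $K$.

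\section{Related work}

The concentration bounds known for graph random features have the Monte Carlo rate; see \cite[Thm.~1]{zhang}. Coupling the walks can reduce the variance \cite{qmc}. Theorem~\ref{thm:sign} shows that no coupling improves the worst-case exponent as long as the features stay nonnegative. Walk stitching \cite{grfpp} may keep more than two sparse factors, and our lower bounds do not address that format.

Spectral sparsifiers of graphs and of random walk polynomials have about $N/\eps^2$ edges \cite{bss,cheng}. For dense graphs this is optimal among all data structures \cite{ckst}, by a counting argument whose principle we reuse in Theorem~\ref{thm:rank}. The closest results with a $1/\eps$ rate are the spectral sketches of \cite{js,chu}. They preserve the Laplacian form, or its pseudoinverse, at each \emph{fixed} vector with high probability, whereas \eqref{eq:goal} concerns all vectors at once.

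Our construction borrows several ideas. The cancellation in \eqref{eq:idea} is the orthogonality behind Thomson's principle \cite{doyle}, and it is related to error reduction for random walks by Richardson iteration \cite{akm}. Our wavelets follow the pattern of multilevel frames \cite{bpx,cm}. Bounds on the entrywise absolute value of electrical flow matrices originate in \cite{srs} and were sharpened in \cite{gns}; we prove the variant that we need. Lemma~\ref{lem:frame} adapts the encoding of a matrix by two isometries used for quantum walks \cite{childs}, and Lemma~\ref{lem:extra} is a well-conditioned extrapolation in the spirit of \cite{lkw}.

\section{Mathematical tools}

\subsection{Spectral graph theory:}
Graphs are undirected, connected and loopless, with $N\ge2$ nodes and $E$ edges of positive weights $w_{uv}$. Let $\varrho$ be the ratio of the largest weight to the smallest. Write $W$ for the weight matrix, $D$ for the diagonal matrix of degrees $d_u$, and $L=I-D^{-1/2}WD^{-1/2}$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$, and the diameter bound gives $\lambda_2\ge1/(\varrho N^3)$ \cite{chung}. For a signal $f$ and $\tau>0$, set
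\[
\cl E(f)=\sum_{uv}w_{uv}(f_u-f_v)^2,\qquad
\cl E_\tau(f)=\cl E(f)+\frac1\tau\sum_ud_uf_u^2,\qquad
R_\tau=(I+\tau L)^{-1},
\]
where $\sum_{uv}$ runs over edges. The matrix $R_\tau$ is entrywise nonnegative and has norm $1$.

Throughout, $0<\eps\le1/2$ and $\ell=\log(N\varrho/\eps)$. We write $a\lesssim b$ if $a\le C\ell^Cb$ for an absolute constant $C$. The symbols $O$ and $\Omega$ hide absolute constants only.

\subsection{Graph kernels:}
The diffusion kernel is $\exp(-\sigma^2L)$. A \emph{diffusion mixture} is a kernel $h(L)$ with $h(\lambda)=\mathbb E\,e^{-s\lambda}$ for a random variable $s\ge0$. Taking $s$ Gamma distributed gives the regularized Laplacian kernels $(I+\sigma^2L)^{-d}$, for all real $d>0$.

\subsection{Matrices that can be sampled:}
Let $\|X\|_+$ be the spectral norm of the entrywise absolute value $|X|$. This norm is submultiplicative and dominates $\|X\|$. By Cauchy--Schwarz,
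\begin{equation}\label{eq:rowsparse}
\|X\|_+\le b\sqrt r\quad\text{if all rows have at most $r$ nonzeros and all columns have norm at most $b$,}
\end{equation}
and likewise for $X\T$. The following form of entrywise sampling \cite{am} is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:sample}
Let $X$ have $n$ rows and columns in total, let $\kappa=\max(1,\|X\|_+)$, and let $0<\delta\le1$. Multiplying the entries of $X$ by suitable nonnegative numbers gives a matrix $\tilde X$ with $\|X-\tilde X\|\le\delta$ and $\nnz(\tilde X)=O(\kappa^2\delta^{-2}n\log n)$.
\end{lemma}

Applied to $\exp(-\sigma^2L/2)$, the lemma gives a nonnegative embedding of the diffusion kernel with $O(\eps^{-2}N\log N)$ nonzeros. This is the Monte Carlo baseline.

We use the following terms for matrices with $\lesssim E$ rows and columns. Such a matrix $X$ is
\begin{itemize}\itemsep0pt
\item \emph{tame} if $\|X\|_+\lesssim1$;
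\item \emph{light} if it is tame and $\nnz(X)\lesssim E$;
\item \emph{thin} if it is tame and each column has $\lesssim1$ nonzeros;
\item \emph{explicit} if it is a product of $O(1)$ light matrices;
\item \emph{rational} if it is tame and there are explicit $X_1,X_2$ and a tame $Z$ with $XX_1=X_2$ and $X_1Z=I$.
\end{itemize}
The hidden constants are uniform whenever a family of matrices is considered. Tameness survives products of $O(1)$ factors, and sums or block arrangements of $\lesssim1$ terms. Explicitness survives transposition and $O(1)$ sums, products or block arrangements. A direct sum of $\lesssim1$ rational matrices is rational.

\section{Proposed Method}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every connected weighted graph, every diffusion mixture $\Gamma$ and every $\eps\in(0,1/2]$, some real matrix $\Phi$ satisfies
\[
\|\Gamma-\Phi\T\Phi\|\le\eps\qquad\text{and}\qquad\nnz(\Phi)\le C\,\frac E\eps\,\log^C\frac{N\varrho}\eps .
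\]
\end{theorem}

The construction has two parts. Part~1 places an approximate square root of a diffusion kernel inside a rational matrix. Part~2 turns the equation defining this matrix into sparse null vectors of a tight frame, and samples only along these vectors.

\subsection{{[Part 1]} Wavelet realization:}\label{sec:part1}
The resolvent satisfies the sparse equation $R_t(I+tL)=I$, but $I+tL$ has norm of order $t$. Wavelet coordinates remove this dependence on the bandwidth.

\begin{proposition}\label{prop:wave}
If $|\log t|=O(\ell)$, then $R_t$ is the leading $N\times N$ block of a symmetric rational matrix $H_t$.
\end{proposition}

\begin{lemma}\label{lem:extra}
For every integer $q\ge1$ there are reals $c_k$, $1\le k\le16q^4$, with $\sum_k|c_k|\le2$ and
\[
\sup_{x\ge0}\Big|e^{-x}-\sum_kc_k(1+x/k)^{-k}\Big|\le3\cdot2^{-q}.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:wave} and~\ref{app:lemmas}. Let $|\log s|=O(\ell)$, take $q=\lceil\log_2(3/\eps)\rceil$, and put $t_k=s/(2k)$. Then
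\begin{equation}\label{eq:B}
B=\sum_kc_kR_{t_k}^k\qquad\text{satisfies}\qquad\|B-e^{-sL/2}\|\le\eps .
\end{equation}
We claim that $B$ is a submatrix of a matrix $H$ such that $H$ and $H\T$ are both rational.

Let $\hat H$ be the direct sum of an input block $I_N$, an output block $I_N$, and, for each $k$, a chain of $k$ copies of $H_{t_k}$. It is symmetric and rational. Let $\Upsilon$ be the light matrix that copies the first $N$ coordinates from the input block to the start of each chain, from each block of a chain to the next, and, with factor $c_k$, from the end of the $k$th chain to the output block. Then $\hat H\Upsilon$ is nilpotent, and we set
\[
H=(I-\hat H\Upsilon)^{-1}\hat H=\sum_{i\ge0}(\hat H\Upsilon)^i\hat H .
\]
The (output, input) block of $H$ is $B$. Every other nonzero block is a product of a power of some $R_{t_k}$, at most two submatrices of $H_{t_k}$, and possibly $c_k$. Since $\|R_{t_k}^i\|_+=1$, the matrix $H$ is tame. If $\hat HX_1=X_2$ and $X_1Z=I$, then
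\[
H(X_1-\Upsilon X_2)=X_2,\qquad(X_1-\Upsilon X_2)\,Z(I+\Upsilon H)=(I-\Upsilon\hat H)(I+\Upsilon H)=I .
\]
So $H$ is rational. The same identities apply to $H\T=(I-\hat H\Upsilon\T)^{-1}\hat H$, which proves the claim.

\subsection{{[Part 2]} Sampling in a null space:}
An explicit matrix may have dense columns, so it can destroy sparsity. The next lemma, proved in Appendix~\ref{app:lemmas}, absorbs it into a tight frame whose null space is generated by sparse vectors.

\begin{lemma}\label{lem:frame}
For every explicit $X$ there are tame matrices $G,Z_G$ and thin matrices $\Theta,\Xi_G$ such that $GG\T=I$, $G\Theta=X$, $G\Xi_G=0$, and $\Xi_GZ_Gy=y$ whenever $Gy=0$.
\end{lemma}

\begin{proposition}\label{prop:null}
Let $H$ and $H\T$ be rational, and let $B$ be a submatrix of $H$. Then some $\Phi$ satisfies $\|B\T B-\Phi\T\Phi\|\le\eps$ and $\nnz(\Phi)\lesssim E/\eps$.
\end{proposition}

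\begin{proof}
The skew-symmetric matrix $V=\bigl(\begin{smallmatrix}0&H\\-H\T&0\end{smallmatrix}\bigr)$ contains $B$. It is rational, being a signed row permutation of $H\T\oplus H$. Choose an integer $k=O(\ell)$ such that $2^{-k}\le\eps'/6$, where
\[
\eps'=\theta^2\eps,\qquad\theta^{-1}=4k\max(1,\|V\|_+)\lesssim1 .
\]
After multiplying $V$ and $B$ by $\theta$, we have $\|V\|_+\le1/(4k)$, and it suffices to reach the error $\eps'$. Let $X_1,X_2,Z$ witness that the rescaled $V$ is rational.

\emph{An orthogonal matrix.} The Cayley transform $Q=(I+V)(I-V)^{-1}$ is orthogonal. As $\|Q\|_+\le e^{1/k}$, the powers $Q^0,\dots,Q^k$ are tame. The explicit matrices $X_\pm=X_1\pm X_2$ and the tame matrix $Z_-=Z(I-V)^{-1}$ satisfy
\[
QX_-=X_+,\qquad X_-Z_-=I .
\]
Since $(I-Q)/2=-V(I-V)^{-1}$ has norm at most $1/3$, we have $V=-\sum_{i\ge1}((I-Q)/2)^i$. Truncating at $i=k$ gives a polynomial $p(Q)=\sum_{i=0}^kp_iQ^i$ with $\sum_i|p_i|\le k$ and $\|p(Q)-V\|\le2^{-k}$.

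Let $I_{\rm r}$ be the diagonal $0/1$ matrix marking the rows of $B$, and let $I_{\rm c}$ consist of the columns of the identity that select the columns of $B$. Then $B'=I_{\rm r}\,p(Q)I_{\rm c}$ is tame, and $\|B'^\top B'-B\T B\|\le3\cdot2^{-k}\le\eps'/2$.

\emph{A redundant embedding.} Apply Lemma~\ref{lem:frame} to $[I,X_-,X_+]$. This gives $G$ and thin matrices $\Theta_0,\Theta_\pm$ with $G\Theta_0=I$ and $G\Theta_\pm=X_\pm$. Put
\[
F=(k+1)^{-1/2}\,[G,QG,\dots,Q^kG],\qquad T=F\T B' .
\]
Then $FF\T=I$, so $T\T T=B'^\top B'$, and $T$ is tame. Number the row blocks of $T$ from $0$ to $k$. Let $\Phi_0$ be the thin matrix with row blocks $\sqrt{k+1}\,p_i\Theta_0I_{\rm c}$. Since $F\Phi_0=p(Q)I_{\rm c}$,
\begin{equation}\label{eq:feasible}
I_{\rm r}F(T-\Phi_0)=0 .
\end{equation}

\emph{Sparse null vectors.} Let $\Xi$ be the thin matrix with the following groups of columns, all unspecified row blocks being zero:
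\begin{itemize}\itemsep0pt
\item[(a)] for $1\le i\le k$, the matrix $\Theta_-$ in block $i$ and $-\Theta_+$ in block $i-1$;
\item[(b)] the matrix $\Theta_0(I-I_{\rm r})$ in block $0$;
\item[(c)] for $0\le i\le k$, the matrix $\Xi_G$ in block $i$.
\end{itemize}
Each group is annihilated by $I_{\rm r}F$; for (a) this is the relation $QX_-=X_+$. Hence $T\T\Xi=B'^\top I_{\rm r}F\,\Xi=0$.

We claim that $T-\Phi_0=\Xi Y$ for a tame $Y$. Let $\Delta_0,\dots,\Delta_k$ be the row blocks of $T-\Phi_0$, and define the tame matrices $A_i=\sum_{j\ge i}Q^{j-i}G\Delta_j$, with $A_{k+1}=0$. Then $G\Delta_i=A_i-QA_{i+1}$, and $I_{\rm r}A_0=0$ by \eqref{eq:feasible}. Give the $i$th group of type (a) the coefficient matrix $Z_-A_i$, and give group (b) the coefficient matrix $A_0$. The $i$th row block of this combination has image $A_i-QA_{i+1}$ under $G$. It therefore differs from $\Delta_i$ by a tame matrix annihilated by $G$. Applying $Z_G$ to these differences gives tame coefficients for the groups (c), and proves the claim.

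\emph{Sampling.} Apply Lemma~\ref{lem:sample} to $Y$ with $\delta=\sqrt{\eps'/2}/\max(1,\|\Xi\|)$, and set
\[
\Phi=\Phi_0+\Xi\tilde Y=T+\Xi(\tilde Y-Y).
\]
As $\Phi_0$ and $\Xi$ are thin, $\nnz(\Phi)\lesssim E+\nnz(\tilde Y)\lesssim E/\eps$. As $T\T\Xi=0$, the first two terms of \eqref{eq:idea} vanish, and $\|\Phi\T\Phi-T\T T\|=\|\Xi(\tilde Y-Y)\|^2\le\eps'/2$.
\end{proof}

\subsection{Kernel approximation error:}
We can now prove Theorem~\ref{thm:upper}. It is enough to reach an error $O(\eps)$.

First let $\Gamma=e^{-sL}$. If $s\le\eps$, take $\Phi=I$. If $s\ge\ell/\lambda_2$, take the single row given by the unit null vector of $L$. Otherwise $|\log s|=O(\ell)$, and Proposition~\ref{prop:null} applies to the matrix $B$ of \eqref{eq:B}.

For a mixture $h$, cover $[\lambda_2,2]$ by $O(\ell)$ intervals $[a,2a]$. For every $s\ge0$, the function $e^{-s\lambda}$ is bounded by $1$ on the complex disc of center and radius $3a/2$. Its Taylor polynomial of degree $O(\ell)$ at $3a/2$ thus has error at most $\eps$ on $[a,2a]$. These Taylor coefficients form a vector of dimension $O(\ell^2)$, bounded in $s$. By Carath\'eodory's theorem, its expectation is a convex combination of its values at $O(\ell^2)$ points $s_i$, with weights $\beta_i$. Hence $\|h(L)-\sum_i\beta_ie^{-s_iL}\|\le2\eps$. Stacking the embeddings of the kernels $e^{-s_iL}$, scaled by $\sqrt{\beta_i}$, concludes the proof. \qed

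\section{Worst-case results}

\subsection{A family of community graphs:}
Let $\cl H$ be a connected unweighted $q$-regular graph on $n$ vertices, with $q\ge3$, and let $A$ be its adjacency matrix divided by $q$. Replace each vertex by a \emph{community}, namely a cycle of $q$ nodes with unit weights. Attach the $q$ edges incident to that vertex to distinct nodes of its cycle, and give them the weight $\eta=(\eps/2q)^2$. The result is a $3$-regular graph with $N=nq$ nodes. Let $U\in\mathbb R^{N\times n}$ hold the normalized indicators of the communities, and put
\[
P=I-UU\T,\qquad\Gamma=e^{-\sigma^2L}\ \text{ with }\ \sigma^2=(2+\eta)/\eta,\qquad\Gamma_{\cl H}=e^{A-I}.
\]

\begin{lemma}\label{lem:blow}
We have $\|\Gamma-U\Gamma_{\cl H}U\T\|\le\eps$.
\end{lemma}

\begin{proof}
Write $X=\sigma^2L=L_0/\eta+L_1$, where $L_0$ and $L_1$ are the unweighted combinatorial Laplacians of the cycles and of the matching between them. Then $L_0U=0$, $U\T L_1U=I-A$ and $\|L_1\|=2$. A $q$-cycle has spectral gap at least $16/q^2$, so $X\succeq gP$ with $g=64/\eps^2$. Hence $\|Pe^{-sX}\|^2\le\|Xe^{-2sX}\|/g\le1/(gs)$. Moreover,
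\[
\tfrac{d}{ds}\,U\T e^{-sX}=-(I-A)\,U\T e^{-sX}-U\T L_1Pe^{-sX}.
\]
Duhamel's formula gives $\|U\T\Gamma-\Gamma_{\cl H}U\T\|\le2\int_0^1(gs)^{-1/2}ds=4/\sqrt g$. Adding $\|P\Gamma\|\le1/\sqrt g$ proves the lemma.
\end{proof}

In both theorems below, $N$, $\varrho$ and $\sigma$ are at most $\eps^{-O(1)}$. On these graphs, Theorem~\ref{thm:upper} therefore uses $\eps^{-1}\log^{O(1)}(1/\eps)$ nonzeros per node.

\subsection{Effect of signs:}
Random walk features with nonnegative modulation functions give an approximation $\Phi\T\Psi$ with $\Phi,\Psi\ge0$ entrywise, however the walks are coupled. Random wavelet features give a matrix $Z$ of norm about $1$, stored in $N\rank Z$ numbers. The next result covers each of them, and their sums.

\begin{theorem}\label{thm:sign}
For every sufficiently small $\eps$ there is a diffusion kernel $\Gamma$ on a weighted $3$-regular graph with the following property. If $\Phi,\Psi$ are entrywise nonnegative, $\|Z\|\le2$ and $\|\Gamma-Z-\Phi\T\Psi\|\le\eps$, then
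\[
N\rank Z+\nnz(\Phi)+\nnz(\Psi)=\Omega(N/\eps^2).
\]
\end{theorem}

\begin{proof}
Let $\cl H$ be the incidence graph of a projective plane of prime order $q-1$. By Bertrand's postulate we may take $(60\eps)^{-2}\le q\le(30\eps)^{-2}$. Then $n\ge q^2$, and two distinct vertices have at most one common neighbor.

If $\rank Z\ge\eps^2n/4$, we are done. Otherwise $\|Z\|_F\le\eps\sqrt n$. By Lemma~\ref{lem:blow}, the matrix $\Delta=\Phi\T\Psi-U\Gamma_{\cl H}U\T$ then satisfies
\begin{equation}\label{eq:frob}
\|\Delta U\|_F\le3\eps\sqrt n,\qquad\|\Delta\T U\|_F\le3\eps\sqrt n .
\end{equation}
Let $x_k,y_k$ be the rows of $\Phi,\Psi$, and let $\alpha_k(i),\beta_k(i)$ be their sums over community $i$. By nonnegativity, $\sum_k\|x_k\|_1\|y_k\|_1=\mathbf 1\T\Phi\T\Psi\mathbf 1\le4N$. For adjacent vertices $i\sim j$, the exponential series gives $1/(eq)\le(\Gamma_{\cl H})_{ij}\le1/q$. Summing over the $nq$ ordered adjacent pairs and using \eqref{eq:frob},
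\begin{equation}\label{eq:mass}
\sum_k\sum_{i\sim j}\alpha_k(i)\beta_k(j)=q\sum_{i\sim j}(U\T\Phi\T\Psi U)_{ij}\ge N\big(e^{-1}-3\eps\sqrt q\big)\ge N/4 .
\end{equation}

Let $\theta=2^{-11}$. Call $i$ \emph{heavy} for $x_k$ if $\alpha_k(i)>\theta\|x_k\|_1$, and similarly for $y_k$. If two vectors $\alpha,\beta$ have entries in $[0,\theta]$ and sums at most $1$, then
\[
\Big(\sum_{i\sim j}\alpha_i\beta_j\Big)^2\le\sum_i\alpha_i\Big(\sum_{j\sim i}\beta_j\Big)^2\le\sum_j\beta_j^2+\theta\sum_{j\ne j'}\beta_j\beta_{j'}\le2\theta .
\]
So the terms of \eqref{eq:mass} with no heavy index total at most $\sqrt{2\theta}\cdot4N=N/8$. After exchanging $\Phi$ and $\Psi$ if necessary, the terms in which $j$ is heavy for $y_k$ total at least $N/16$.

Let $\cl P$ be the set of pairs $(u,j)$ such that the community of the node $u$ is adjacent to $j$ and, for some $k$, $x_k(u)>0$ and $j$ is heavy for $y_k$. Then $|\cl P|\le\nnz(\Phi)/\theta$. Using nonnegativity again, then \eqref{eq:frob},
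\[
\frac N{16}\le\sqrt q\sum_{(u,j)\in\cl P}(\Phi\T\Psi U)_{uj}\le\frac{|\cl P|}q+3\eps\sqrt{N|\cl P|}.
\]
Thus $|\cl P|\ge N\min\{q/32,(96\eps)^{-2}\}=\Omega(N/\eps^2)$.
\end{proof}

The baseline given after Lemma~\ref{lem:sample} matches this bound up to a logarithm.

\subsection{Effect of the target rank $K$:}
If at most $K$ eigenvalues of $\Gamma$ exceed $\eps$, spectral truncation achieves \eqref{eq:goal} with $NK$ nonzeros. In the worst case, the better of truncation and Theorem~\ref{thm:upper} is nearly optimal.

\begin{theorem}\label{thm:rank}
Let $m=\min(K,1/\eps)$ be sufficiently large. There is a diffusion kernel $\Gamma$ on a weighted $3$-regular graph, with at most $K$ eigenvalues above $\eps$, such that every real $\Phi$ satisfying \eqref{eq:goal} has $\nnz(\Phi)=\Omega(Nm/\log m)$.
\end{theorem}

\begin{proof}
Let $n=2(q+1)$ be the largest even integer not exceeding $m$. We take $\cl H$ among the double covers of the complete graph on $q+1$ vertices. Such a cover replaces each vertex by a pair, and each edge by one of the two matchings between the corresponding pairs. Only $2^q$ covers are disconnected. By Lemma~\ref{lem:blow}, each of the others gives a kernel with at most $n\le K$ eigenvalues above $\eps$.

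The Gilbert--Varshamov bound gives $2^{\Omega(n^2)}$ connected covers, any two of which differ in at least $q^2/8$ matchings. Two of them satisfy $\|A-A'\|_F\ge1$. The logarithm is $e^2$-Lipschitz on $[e^{-2},1]$, hence also in Frobenius norm on symmetric matrices with spectrum in that interval. Therefore
\begin{equation}\label{eq:pack}
\|\Gamma_{\cl H}-\Gamma_{\cl H'}\|_F\ge e^{-2}.
\end{equation}
Suppose that each of these covers admits a $\Phi$ with $\nnz(\Phi)\le sN$, where $1\le s\le n$. We describe $\Gamma_{\cl H}$ with $O(sn\log n)$ bits, to Frobenius error less than $e^{-2}/2$. By \eqref{eq:pack}, this forces $s=\Omega(n/\log n)$.

Split each row of $\Phi$ as $x=x'+x''$, where $x'$ is its restriction to the communities in which it has more than $q/2$ nonzeros. On any other community, the projection of $x$ on constants carries at most half of its squared norm. With Lemma~\ref{lem:blow}, this gives $\|x''\|^2\le2\|Px\|^2\le2\|\Phi P\|^2\le4\eps$. The vectors $b=U\T x'$ and $c=U\T x''$ have disjoint supports. Summing over the rows,
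\[
\sum\nnz(b)\le2sn,\qquad\sum\|b\|^2\le\|\Phi U\|_F^2\le2n,\qquad\sum\|c\|_1^2\le\sum\frac{\nnz(x)\|x''\|^2}q\le4\eps sn\le4s .
\]
The matrix $U\T\Phi\T\Phi U=\sum bb\T+\sum(bc\T+cb\T+cc\T)$ is within $2\eps\sqrt n\le2/\sqrt n$ of $\Gamma_{\cl H}$ in Frobenius norm. The second sum is a nonnegative combination of the matrices $\pm be_j\T/\|b\|$, their transposes, and $\pm e_ie_j\T$. These atoms have unit Frobenius norm, and their total weight $\omega$ is at most $2\sqrt{8sn}+4s\le10\sqrt{sn}$.

Following Maurey \cite{pisier}, draw $r=\lceil10^6sn\rceil$ atoms independently, in proportion to their weights. Their mean, multiplied by $\omega$, has expected squared error at most $\omega^2/r\le10^{-4}$. Fix a draw with error at most $1/100$. Record the supports of the nonzero vectors $b$ and the labels of the drawn atoms. Also record $\omega$, the norms $\|b\|$ and the nonzero entries of $b/\|b\|$, to precision $n^{-10}$. This takes $O(sn\log n)$ bits, and determines $\Gamma_{\cl H}$ to within $1/100+o(1)<e^{-2}/2$.
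\end{proof}

\section{Conclusion}

For diffusion kernels on weighted graphs of bounded degree, the worst-case cost per node of an embedding is $\min(K,1/\eps)$, up to polylogarithmic factors. Random wavelet features aim at the first term. The second requires sparse features with signs, and is out of reach of any sum of wavelet and nonnegative walk features.

Our construction manipulates dense matrices and its logarithmic factor is large, so we do not offer it as a practical algorithm. We leave open whether such features can be built in time close to their size, and whether the factor $E$ is optimal when degrees are large.

\appendix

\section{Proof of Proposition \ref{prop:wave}:}\label{app:wave}

We first recall a standard expander decomposition \cite{kvv}.

\begin{lemma}\label{lem:exp}
Consider a weighted graph on $n\ge2$ vertices, with positive degrees $m(x)$ and weights $w'$. Its vertices can be partitioned so that at most $1/8$ of the total edge weight joins different pieces, and so that, for every piece $U$ and every $f$,
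\[
\min_c\sum_{x\in U}m(x)(f_x-c)^2\le O(\log^2n)\sum_{xy\subseteq U}w'_{xy}(f_x-f_y)^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi=1/(16\log_2n)$. Split a piece whenever it has a cut of weight less than $\phi$ times the smaller $m$-mass of its two sides, and charge the cut to the side with fewer vertices. A vertex $x$ pays at most $\phi\,m(x)$, at most $\log_2n$ times. For each final piece, add loops to restore the degrees and apply Cheeger's inequality, which gives a spectral gap of at least $\phi^2/2$ \cite{chung}.
\end{proof}

Let $J=\max(1,\lceil\log_2t\rceil)=O(\ell)$, and define the scales $\tau_j=t2^{j-J}$ for $0\le j\le J$. Then $\tau_0\le\min(1,t)$ and $\tau_J=t$.

\medskip
\noindent\emph{Step 1: smoothing at one scale.}
Fix one scale $\tau$. Let $\pi_x=d_x/\sum_ud_u$ and $\alpha=\min(1,\tau)\lambda_2/4\le1/2$, and put
\[
P_\tau=D^{-1/2}R_\tau D^{1/2},\qquad S=(1-\alpha)P_\tau+\alpha\mathbf 1\pi\T .
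\]
The rows $S_u$ are probability vectors, $d_uS_{ux}=d_xS_{xu}$, and all entries lie in $[e^{-\Lambda},1]$ for some $\Lambda=O(\ell)$. Each column $p$ of $S$ satisfies $(D-W+D/\tau)p\ge0$ entrywise. Since $I-R_\tau\preceq\tau L$,
\begin{equation}\label{eq:jackson}
\sum_{u,x}d_uS_{ux}(f_u-f_x)^2\le2(\tau+\alpha/\lambda_2)\,\cl E(f)\le3\tau\cl E(f).
\end{equation}
Define $\gamma^x_{uv}=(S_{ux}-S_{vx})^2/(S_{ux}+S_{vx})$, which is at least $(\sqrt{S_{ux}}-\sqrt{S_{vx}})^2$. We claim the following Caccioppoli-type inequality, for every node $x$ and every signal $g$:
\begin{equation}\label{eq:cacc}
\sum_{uv}w_{uv}\gamma^x_{uv}(g_u^2+g_v^2)\lesssim\sum_{uv}w_{uv}(S_{ux}+S_{vx})(g_u-g_v)^2+\frac1\tau\sum_ud_uS_{ux}g_u^2 .
\end{equation}
Call its three terms $I_0,I_1,I_2$. Let $p$ be column $x$ of $S$, and let $y=-\log p\in[0,\Lambda]$. Pairing $(D-W+D/\tau)p\ge0$ with $g^2y\ge0$ gives
\[
0\le\sum_{uv}w_{uv}(p_u-p_v)\Big[\frac{g_u^2+g_v^2}2(y_u-y_v)+\frac{y_u+y_v}2(g_u^2-g_v^2)\Big]+\Lambda I_2 .
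\]
The logarithmic mean is at most the arithmetic mean, so $(p_u-p_v)(y_u-y_v)\le-2\gamma^x_{uv}$. By Cauchy--Schwarz, $I_0\le\Lambda\sqrt{2I_0I_1}+\Lambda I_2$. Hence $I_0\le2\Lambda^2I_1+2\Lambda I_2$, which is \eqref{eq:cacc}.

Now let $\nu(u)=d_u/\tau+\sum_vw_{uv}\sum_x\gamma^x_{uv}$, which lies between $d_u/\tau$ and $d_u(2+1/\tau)$. Cauchy--Schwarz, and the sum of \eqref{eq:cacc} over $x$, give respectively
\begin{equation}\label{eq:hardy}
\sum_vw_{uv}\|S_u-S_v\|_1^2\le2\nu(u),\qquad\sum_u\nu(u)g_u^2\lesssim\cl E_\tau(g).
\end{equation}
Write $\nu_j$ for this weight at scale $\tau_j$, when $1\le j\le J$. Set $\nu_0(u)=d_u/\tau_0$, set $\nu_j=0$ for $j\notin[0,J]$, and let $\mu_j=\nu_{j-1}+\nu_j+\nu_{j+1}$.

Take $1\le j\le J$, with $\tau=\tau_j$ and $\mu=\mu_j$. Neighboring scales differ by a factor $2$, so the second inequality in \eqref{eq:hardy} also holds for $\mu$. We deduce that
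\begin{equation}\label{eq:Q}
\cl Q(f):=\sum_{u,x}\mu(u)S_{ux}(f_u-f_x)^2\lesssim\cl E(f).
\end{equation}
Indeed, let $g_u=(\sum_xS_{ux}(f_u-f_x)^2)^{1/2}$, so that $\cl Q(f)\lesssim\cl E_\tau(g)$. By \eqref{eq:jackson}, $\tau^{-1}\sum_ud_ug_u^2\le3\cl E(f)$. By the triangle inequality,
\[
(g_u-g_v)^2\le2(f_u-f_v)^2+2\sum_x\gamma^x_{uv}(f_u-f_x)^2 .
\]
Apply \eqref{eq:cacc} to the signal $f-f_x\mathbf 1$, sum over $x$, and use \eqref{eq:jackson} again. This gives $\cl E(g)\lesssim\cl E(f)$, and proves \eqref{eq:Q}.

\medskip
\noindent\emph{Step 2: a partition of unity at each scale.}
For $1\le j\le J$, we construct nonnegative functions $\psi_a$ that sum to $1$. We call their supports $C_a$ the \emph{cells} of level $j$, and write $\bar f_a$ for the $\mu_j$-weighted mean of $f$ on $C_a$. Each node will lie in $O(\ell)$ cells of the level, and we will have
\begin{equation}\label{eq:cells}
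\sum_vw_{uv}(\psi_a(u)-\psi_a(v))^2\lesssim\nu_j(u)\quad\text{for all }a,u,\qquad\sum_a\sum_{u\in C_a}\mu_j(u)(f_u-\bar f_a)^2\lesssim\cl E(f).
\end{equation}

We proceed in rounds, starting from $\chi_0=0$. In round $r$, let $B_r=\{u:\chi_{r-1}(u)<1\}$. Apply Lemma~\ref{lem:exp} to the bipartite graph that joins $B_r$ to a second copy of all the nodes, with weights $\mu(u)S_{ux}$. Let $U_a$ be the part of piece $a$ in the second copy, and set
\[
\theta_a(u)=\min\{1,(4S_u(U_a)-2)_+\},\qquad\psi_a=\min\{\theta_a,1-\chi_{r-1}\},\qquad\chi_r=\chi_{r-1}+\sum_a\psi_a .
\]
Zero functions $\psi_a$ are discarded. As $\theta_a(u)>0$ requires $S_u(U_a)>1/2$, the functions $\theta_a$ of one round have disjoint supports. In particular, $\chi_r=\min\{1,\chi_{r-1}+\sum_a\theta_a\}$.

A node $u$ that remains in $B_{r+1}$ has incident cut weight greater than $\mu(u)/4$, while the total cut weight is at most $\mu(B_r)/8$. So $\mu(B_{r+1})\le\mu(B_r)/2$, and $\chi_r=1$ everywhere after $O(\ell)$ rounds. By induction, $\chi_r$ and the functions $\psi_a$ of round $r$ change by at most $4r\|S_u-S_v\|_1$ between $u$ and $v$. With \eqref{eq:hardy}, this proves the first part of \eqref{eq:cells}.

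For the second part, put $f$ on both sides of the bipartite graph, and let $c_a$ be the minimizing constant in Lemma~\ref{lem:exp}. If $u\in C_a$, then $u\in B_r$ and $S_u(U_a)>1/2$, so
\[
(f_u-c_a)^2\le4\sum_{x\in U_a}S_{ux}\big[(f_u-f_x)^2+(f_x-c_a)^2\big].
\]
Multiply by $\mu(u)$ and sum over $u\in C_a$ and over the cells of the round. The degree of $x$ in the bipartite graph is $\sum_{u\in B_r}\mu(u)S_{ux}$, so Lemma~\ref{lem:exp} bounds the sum by $O(\ell^2)\cl Q(f)$. Replacing $c_a$ by $\bar f_a$ can only decrease the left side. Summing over rounds and using \eqref{eq:Q} proves \eqref{eq:cells}.

We add two levels. Level $0$ has singleton cells with indicator functions $\psi_a$, and satisfies \eqref{eq:cells} because $\nu_0(u)\ge d_u$. Level $J+1$ has one cell containing all nodes, with $\psi_a=1$ and the convention $\bar f_a=0$.

\medskip
\noindent\emph{Step 3: analysis and synthesis.}
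Let $M=D+t(D-W)$, so that $f\T Mf=t\cl E_t(f)$. Define $A$ by letting $Af$ list the three groups of numbers
\[
\sqrt{d_u}\,f_u,\qquad\sqrt{tw_{uv}}\,(f_u-f_v),\qquad\sqrt{t\mu_j(u)}\,(f_u-\bar f_a).
\]
They are indexed by nodes, by edges, and by pairs $(a,u)$ with $a$ a cell of level $j\in[0,J+1]$ and $u\in C_a$. There are $\lesssim E$ rows. By \eqref{eq:cells}, and by \eqref{eq:hardy} for level $J+1$,
\begin{equation}\label{eq:A}
\|Af\|^2\lesssim f\T Mf .
\end{equation}
If $I'$ is the diagonal $0/1$ matrix marking the first two groups, then $A\T I'A=M$. We define
\[
H_t=AM^{-1}A\T .
\]
It is symmetric, and its leading block is $D^{1/2}M^{-1}D^{1/2}=R_t$.

For $0\le j\le J$, put $\omega_j=t(\nu_j+\nu_{j+1})$, so that $d_u\le\omega_j(u)\le t\min\{\mu_j(u),\mu_{j+1}(u)\}$. For intersecting cells $a,b$ of levels $j,j+1$, let $m_{ab}=\omega_j(C_a\cap C_b)$, and define the wavelet $\varphi_{ab}=\psi_a\psi_b/\sqrt{m_{ab}}$. Each node lies in the support of $\lesssim1$ wavelets. The first part of \eqref{eq:cells}, summed over $u\in C_a\cap C_b$, gives $\varphi_{ab}\T M\varphi_{ab}\lesssim1$. Hence $\|A\varphi_{ab}\|\lesssim1$.

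The sum $\sum_a\psi_a\bar f_a$ equals $f$ at level $0$ and vanishes at level $J+1$. Telescoping gives
\[
f=\sum_{a,b}\varphi_{ab}\,\sqrt{m_{ab}}\,(\bar f_a-\bar f_b),\qquad
\sqrt{m_{ab}}\,(\bar f_a-\bar f_b)=\sum_{u\in C_a\cap C_b}\frac{\omega_j(u)}{\sqrt{m_{ab}}}\big[(f_u-\bar f_b)-(f_u-\bar f_a)\big].
\]
The second formula writes the coefficients as $Z_0Af$, where $Z_0$ has rows of norm at most $\sqrt2$ and $\lesssim1$ nonzeros per column. So $Z_0$ is light by \eqref{eq:rowsparse}. If $\Sigma$ has the wavelets as columns, then $\Sigma Z_0A=I$.

We claim that $\Pi=A\Sigma Z_0$ is explicit. Form a matrix $Y$ from $A\Sigma$ as follows. For each wavelet $\varphi$ and each cell $a$ of level at most $J$, replace $\bar\varphi_a$ by $0$, unless the support of $\varphi$ covers more than half of the $\mu_j$-mass of $C_a$. For a given cell only $\lesssim1$ wavelets do so, and hence the rows of $Y$ have $\lesssim1$ nonzeros. When a replacement is made, $\bar\varphi_a^2$ is at most half the mean of $\varphi^2$ on $C_a$, so squared column norms at most double. Thus $Y$ is light by \eqref{eq:rowsparse}.

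Subtracting the means again gives $A\Sigma=(I-U_0U_0\T)Y$. Here $U_0$ has one column per cell $a$ of level at most $J$, with entries $\sqrt{\mu_j(u)/\mu_j(C_a)}$ in the rows $(a,u)$. These columns are disjointly supported unit vectors, so $U_0$ is light, and the claim follows.

\medskip
\noindent\emph{Step 4: $H_t$ is tame.}
For levels $j\le J$, replace each row $(a,u)$ of $A$ by the rows
\[
f\mapsto\sqrt{t\mu_j(u)\mu_j(v)/\mu_j(C_a)}\,(f_u-f_v),\qquad v\in C_a .
\]
Call the result $\nabla$. Then $A=T_0\nabla$, where the rows of $T_0$ are disjointly supported unit vectors, so $\|T_0\|_+=1$. Also $\|\nabla f\|^2\le2\|Af\|^2$. Every row of $\nabla$ has the form $c(f_u-f_v)$ or $cf_u$. It suffices to show that $\|\nabla M^{-1}\nabla\T\|_+\lesssim1$.

Fix $\tau=\tau_j$ with $0\le j\le J$, and take $S$ from Step~1. For both types of rows, $|\nabla P_\tau|\le2|\nabla S|$ entrywise. Factor $S_{ux}-S_{vx}$ as a difference of square roots times their sum, with $S_{vx}=0$ for rows of the second type. Cauchy--Schwarz over $x$ then gives, for every $z$,
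\[
\big\||\nabla S|D^{-1/2}z\big\|^2\le4\sum_x\frac{z_x^2}{d_x}\big\|\nabla\sqrt{S_{\cdot x}}\big\|^2\lesssim\sum_x\frac{z_x^2}{d_x}\,t\,\cl E_t\big(\sqrt{S_{\cdot x}}\big)\lesssim\frac t\tau\|z\|^2 .
\]
We used \eqref{eq:A}, then \eqref{eq:cacc} with $g=\mathbf 1$ and the identity $\sum_ud_uS_{ux}=d_x$. Hence $\nabla_j=\sqrt{\tau_j/t}\,\nabla D^{-1/2}R_{\tau_j}$ satisfies $\|\nabla_j\|_+\lesssim1$.

The resolvent identity gives $tR_t=\tau_0R_{\tau_0}+\sum_{j=1}^J\tau_{j-1}R_{\tau_j}R_{\tau_{j-1}}$. Therefore
\[
\nabla M^{-1}\nabla\T=\frac{\tau_0}t\,(\nabla D^{-1/2})R_{\tau_0}(\nabla D^{-1/2})\T+\frac1{\sqrt2}\sum_{j=1}^J\nabla_j\nabla_{j-1}\T .
\]
By \eqref{eq:rowsparse} and \eqref{eq:A}, $\|\nabla D^{-1/2}\|_+^2\lesssim1+t$. Since $\tau_0(1+t)/t\le2$, every term has $\|\cdot\|_+\lesssim1$.

\medskip
\noindent\emph{Step 5: $H_t$ is rational.}
From $\Pi A=A$ we get $\Pi H_t=H_t$, and from $A\T I'A=M$ we get $H_tI'\Pi=\Pi$. These identities and their transposes give
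\[
H_t\,\big[\,I'\Pi,\ I-\Pi\T\big]=\big[\,\Pi,\ 0\,\big],\qquad
\big[\,I'\Pi,\ I-\Pi\T\big]\begin{bmatrix}H_t\\I-I'H_t\end{bmatrix}=I .
\]
The two block rows are explicit by Step~3, and the block column is tame by Step~4. \qed

\section{Proofs of Lemmas \ref{lem:sample}--\ref{lem:frame}:}\label{app:lemmas}

We use the matrix Bernstein inequality \cite[Thm.~1.6]{tropp}. Let $Y_k$ be independent centered random matrices, with $n$ rows and columns in total and $\|Y_k\|\le b$. If $\sum_k\mathbb EY_kY_k\T$ and $\sum_k\mathbb EY_k\T Y_k$ have norm at most $v$, then
\[
\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge\delta\Big)\le n\exp\Big(-\frac{\delta^2/2}{v+b\delta/3}\Big).
\]
We also need Schur weights. For any $X$ and $\kappa=\max(1,\|X\|_+)$, there are positive vectors $y,z$ with
\begin{equation}\label{eq:schur}
|X|z<2\kappa y,\qquad|X|\T y<2\kappa z
\end{equation}
entrywise. Indeed, take $(y,z)=\sum_{i\ge0}(2\kappa)^{-i}\bigl(\begin{smallmatrix}0&|X|\\|X|\T&0\end{smallmatrix}\bigr)^i\mathbf 1$.

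\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Keep each nonzero entry independently with probability $p_{ij}=\min\{1,s|X_{ij}|(z_j/y_i+y_i/z_j)\}$, and divide it by $p_{ij}$. By \eqref{eq:schur}, the expected number of kept entries is at most $2\kappa ns$. Each entry changes by at most $1/s$. The two variance matrices are diagonal. The variances in row $i$ sum to at most $\sum_j|X_{ij}|z_j/(sy_i)\le2\kappa/s$, and the same bound holds for columns. Take $s=C\kappa\delta^{-2}\log n$ with $C$ large. By the Bernstein and Markov inequalities, both conclusions hold simultaneously with positive probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Let $k_0=4q^2$, and consider the nodes $1/k$ for $k_0\le k\le k_0^2$. Every point of $[0,1/k_0]$ is within $k_0^{-2}$ of a node. On this interval, a polynomial $p$ of degree at most $q$ satisfies the Markov brothers' inequality $\|p'\|_\infty\le2q^2k_0\|p\|_\infty$. Hence $|p(0)|\le\|p\|_\infty\le2\max_k|p(1/k)|$. By the Hahn--Banach theorem, there are $c_k$, zero for $k<k_0$, with $\sum_k|c_k|\le2$ and $p(0)=\sum_kc_kp(1/k)$ for all such $p$.

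If $x\ge q$, then $e^{-x}$ and all $(1+x/k)^{-k}$ with $k\ge k_0$ are at most $2^{-q}$, which proves the bound. If $0\le x\le q$, let $g(z)=(1+xz)^{-1/z}$, with $g(0)=e^{-x}$. This function is analytic and bounded by $1$ for $|z|\le1/(2q)$, because $\operatorname{Re}(\zeta^{-1}\log(1+\zeta))\ge0$ for $|\zeta|\le1/2$. Its Taylor polynomial of degree $q$ therefore has error at most $2^{-q}$ on $[0,1/k_0]$. Applying the identity above to this polynomial proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Call a \emph{circuit} a list $U_1,\dots,U_m$ of $m\lesssim1$ orthogonal matrices, with at most two nonzeros per row and column, such that all products $U_iU_{i+1}\cdots U_j$ are tame. Transposing a circuit, or concatenating $O(1)$ circuits, gives a circuit. We first show that
\begin{equation}\label{eq:circuit}
X=c\,I_1\T U_1\cdots U_mI_2
\end{equation}
for a circuit, a scalar $0<c\lesssim1$, and matrices $I_1,I_2$ each made of distinct columns of the identity.

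Suppose that $X$ is light. With $y,z$ from \eqref{eq:schur}, define matrices $V_1,V_2$, with one row per nonzero entry $(i,j)$ of $X$, by
\[
(V_1)_{(i,j),i}=\sqrt{\frac{|X_{ij}|z_j}{2\kappa y_i}},\qquad(V_2)_{(i,j),j}=\operatorname{sgn}(X_{ij})\sqrt{\frac{|X_{ij}|y_i}{2\kappa z_j}} ,
\]
all other entries being zero. Their columns have norm less than $1$. Complete each column to a unit vector by a positive entry in a new row of its own. Then $X=2\kappa V_1\T V_2$, and each of $V_1,V_2$ has disjointly supported unit columns.

For each of these two matrices, split the support of every column recursively into halves, and assign to each part the coordinate of its first element. One planar rotation sends the norm of a part to the norms of its two halves, or to the signed entry for a half of size one. The rotations of equal depth form one layer. There are $O(\ell)$ layers, and their product contains the given matrix as a set of columns. Each rotation involves one coordinate that no earlier layer has touched, so a product of consecutive layers has $O(\ell)$ nonzeros per row. It is tame by \eqref{eq:rowsparse}. This proves \eqref{eq:circuit} for light $X$.

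For a product $XX'$, let $U,U'$ be the products of the two circuits. Use $(U\oplus I)\,P\,(I\oplus U')$, where the permutation $P$ exchanges the selected input coordinates of $U$ with the selected output coordinates of $U'$. Repeating this $O(1)$ times proves \eqref{eq:circuit} for explicit $X$.

Now set $G=(m+1)^{-1/2}I_1\T[I,U_1,U_1U_2,\dots,U_1\cdots U_m]$. It is tame, and $GG\T=I$. Let $\Theta$ be zero except for its last row block, which is $c\sqrt{m+1}\,I_2$. Then $G\Theta=X$.

Let $Z_G$ send $y=(y_0,\dots,y_m)$ to $a=(a_0,\dots,a_m)$, where $a_i=\sum_{j\ge i}U_{i+1}\cdots U_jy_j$. This map is tame, and $Gy=(m+1)^{-1/2}I_1\T a_0$. Its inverse is thin, being given by $y_m=a_m$ and $y_i=a_i-U_{i+1}a_{i+1}$. Let $\Xi_G$ first set to zero the coordinates of $a_0$ selected by $I_1$, and then apply this inverse. Then $G\Xi_G=0$, and $\Xi_GZ_Gy=y$ whenever $Gy=0$.
\end{proof}

\end{document}
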